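# Cycle-Accurate Latencies in Polylogarithmic Time for Two Families of Acyclic Priority-Based NoCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical models of networks-on-chip (NoCs) are fast but approximate, while cycle-accurate simulators pay for every simulated cycle. We construct a simulator that gives random access to a single run of $T$ cycles. It reports the occupancy of any queue at any cycle, and the hop-by-hop timing of any flit, in expected time polylogarithmic in $T$ per query. Its answers have exactly the joint distribution of a cycle-by-cycle simulation.

We assume acyclic channel dependencies, Bernoulli sources, one-cycle links, unbounded output queues with fixed priorities, and link loads up to and including 1. Class rates and source idle probabilities are at least some $\delta>0$. For arbitrary multi-class routes, a query costs $C(\log T)^{6D+4}$ operations, where $D$ bounds the number of nearly saturated links on a dependency path and $C$ depends on $\delta$ and the network size. This bound requires a local source at each nearly saturated link that lies downstream of another. For dimension-order meshes with uniform or other product-form traffic, that condition is unnecessary, and the cost is polynomial in the network size, $1/\delta$ and $\log T$. In both cases, the steady-state average latency at load $1-\varepsilon$ can be estimated to any fixed relative error in time polylogarithmic in $1/\varepsilon$.

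## 1 Introduction

Interconnect simulation is a major expense of pre-silicon evaluation. Mandal, Ayoub, Kishinevsky and Ogras [1] measured it at 40%–70% of full-system simulation time. They proposed to replace the NoC simulator by an analytical model of priority arbitration. Their model is accurate in experiments, but it has no error guarantee, and its observed error grows toward saturation.

Two difficulties stand in the way of an exact replacement. First, a link with load $1-\varepsilon$ remembers on the order of $\varepsilon^{-2}$ cycles of its past, so short simulations are inadequate. Second, traffic classes that share a queue later split. The stream that continues downstream is then correlated over long periods, and it depends on classes that have already left.

This paper shows that *the cycles between two observations can be skipped without any loss of accuracy*. The departures of a link are given by a minimum over the possible starting times of its busy period. We locate this minimum by successive refinement, and we reveal the random traffic only where the search needs it. The central step is to prove that few starting times remain competitive at any resolution, even when the arrivals come from other saturated queues.

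All results concern the acyclic, output-queued model of Section 3.1. *This paper makes three contributions:*

1. An exact polylogarithmic-time simulator for arbitrary multi-class routes, provided that every bottleneck downstream of another has a local source (Theorem 1).
2. An exact simulator whose cost is also polynomial in the network size, for memoryless traffic on networks with unique paths. This includes product-form traffic on Y-X meshes (Theorem 2).
3. Under either hypothesis, a steady-state latency estimator with guaranteed relative error (Corollary 3).

Section 2 discusses earlier work, and Section 3 states the model and the theorems. Section 4 analyzes two canonical structures, and Section 5 treats complete networks. Section 6 gives the applications, and Section 7 lists the limitations.

## 2 Related Work

Exact mean waiting times are known for many single-server priority queues in discrete time [2, 3]. For networks with traffic splits, Mandal et al. [1] use an approximate two-moment decomposition. Packet-level simulators can also skip periods that appear steady, at the price of a small measured error [4].

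Blanchet and Chen give exact steady-state samplers for stochastic fluid networks [5] and generalized Jackson networks [6]. These methods process all events between a coalescence time and the present. Blanchet and Murthy [7] sample reflected Brownian motion exactly, but this diffusion does not give the latencies of individual flits.

The closest algorithms concern one random path. Interval sums of a random sequence can be revealed on demand by dyadic splitting [8], and related methods give local access to random Dyck paths [9]. Calvin, Hefter and Herzwurm [10] showed that adaptive search approximates the extremum of a Brownian path faster than any polynomial rate. Grill, Valko and Munos [11] obtained a polylogarithmic bound through the decomposition of the path at its maximum. That decomposition is not available for the input of a link inside a network.

We borrow dyadic splitting and adaptive refinement from these works. Sampling the exceptional dyadic increments in advance follows an idea in [5]. Lemma 3 is in the spirit of the isolation lemma [12] and its use for adaptive rounding [13].

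To our knowledge, no earlier method gives exact access to a whole trajectory of a multi-class priority network in time polylogarithmic in its length.

## 3 Overview and Background

### 3.1 Network Model and Main Results

A network has $N$ vertices, each of which is a *source* or a *link* (a router output port). A *class* $f$ is a route, that is, a source followed by one or more links. Every vertex lies on a route. If $e$ directly follows $c$ on some route, then $c$ is an *input* of $e$, and the *dependency graph* has an arc $c\to e$. We assume the following throughout.

- **Topology.** The dependency graph is acyclic, and the network starts empty.
- **Traffic.** In each cycle, each source generates at most one flit, which has class $f$ with probability $\lambda_f$. Sources and cycles are independent. For some $\delta\in(0,1/2]$, every $\lambda_f$ is at least $\delta$, and every source is idle with probability at least $\delta$.
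- **Arbitration.** A flit generated or sent in cycle $t$ arrives at its next link in cycle $t+1$. The inputs of a link are partitioned into ranked groups, each with an unbounded FIFO queue. Simultaneous arrivals enter in a fixed order of the inputs. After the arrivals, the link sends the head flit of its highest-ranked nonempty queue.
- **Load.** Every link satisfies $\rho_e=\sum_{f\ni e}\lambda_f\le1$.

The model includes priority for in-network flits, queues shared by several classes, and the split at the high-priority queue of [1] with one-cycle service. It excludes their split at the low-priority queue, because each of our queues feeds one link.

A *count query* asks how many flits have entered and left a given queue by cycle $t\le T$. A *flit query* names a source and a cycle. It asks whether a flit was generated there, and on which links and in which cycles it is sent up to cycle $T$. We take $T\ge3$.

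An *exact simulator* answers any adaptively chosen sequence of queries with the joint distribution that the answers have in one run of the network. Its *cost* is the expected number of operations in its most expensive query, including initialization. An operation is an arithmetic step, a memory access, or a binomial or hypergeometric draw. Such draws have generators with bounded expected iteration counts [14].

A link is a *bottleneck* if $\rho_e>1-\delta$. Let $D$ be the largest number of bottlenecks on a directed path. A source is *local* to $e$ if it is an input of $e$ and has no other directed path to $e$.

**Theorem 1 (arbitrary routes).** *Suppose that every bottleneck downstream of another bottleneck has a local source. Then there is an exact simulator of cost at most $C(N,\delta)(\log T)^{6D+4}$.*

The network has *unique paths* if at most one directed path joins any two vertices. Its traffic is *memoryless* if a flit on link $c$ continues to $e$ with a probability $p_{ce}$ that does not depend on its route up to $c$.

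**Theorem 2 (polynomial cost).** *Suppose that the network has unique paths and memoryless traffic. Then there is an exact simulator of cost $(N\delta^{-1}\log T)^{O(1)}$, with an absolute exponent.*

### 3.2 Basic Queuing Relations

A *counting function* is a nondecreasing integer function that vanishes for $t\le0$. It is *$(\rho,K)$-regular* if
$$|A(t)-A(s)-\rho(t-s)|\le K\sqrt{t-s}\qquad(0\le s\le t\le T).$$
We omit $\rho$ when it is the nominal rate of the stream. For $\rho\le1$, a delay of one cycle increases $K$ by at most 1.

A *level* of a link is the union of its $j$ highest-ranked queues, for some $j$. Lower queues do not affect it. If $A$ counts the arrivals to a level, then Lindley's recursion gives its departure count as
$$\Gamma A(t)=\min_{s\le t}\{A(s)+t-s\}. \tag{1}$$
For $t\ge0$, all minimizers lie in $[0,t]$.

**Lemma 1.** *Let $A$ be $(\rho,K)$-regular, with $\rho\le1$.*

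*(a) The departure count $\Gamma A$ is $(\rho,K)$-regular.*

*(b) Let $0\le t\le T$. The level is empty at every minimizer $s$ of (1). If $\rho\le1-\varepsilon<1$, then $t-s\le K^2/\varepsilon^2$ and $A(t)-\Gamma A(t)\le K^2/\varepsilon$.*

*(c) All counting functions $X,Y$ satisfy $\Gamma(\Gamma X+Y)=\Gamma(X+Y)$.*

**Proof:** See Appendix A. These are forms of standard facts about shapers [15] and concentrating trees [16].

### 3.3 Proposed Simulation Flow

A run will be a deterministic function of at most $N$ independent *tapes*. A tape has $L$ independent, identically distributed entries, where $L$ is the least power of two with $L\ge NT$. Each possible symbol has probability at least $\delta$.

For a set of symbols of total probability $p$, let $\Phi(m)$ count its occurrences among the first $m$ entries. The tape is *$\kappa$-regular* if every such count satisfies
$$|\Phi(m)-\Phi(m')-p(m-m')|\le\kappa\sqrt{|m-m'|}\qquad(0\le m,m'\le L).$$

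**Lemma 2.** *Fix a constant $\gamma\ge1$. The tapes can be generated, with their exact distribution, together with an event $\Omega_0$ such that:*

1. *$\Pr(\Omega_0)\ge1-(L/\delta)^{-\gamma}$, and one initial draw decides whether $\Omega_0$ occurs.*
2. *On $\Omega_0$, all tapes are $\kappa$-regular for a known $\kappa\ge1$ with $\kappa=O(\delta^{-2}\sqrt{\log(L/\delta)})$.*
3. *On $\Omega_0$, any value $\Phi(m)$ can be revealed in $O(\delta^{-1}\log L)$ operations, apart from repeated draws whose expected total number is $O(1)$.*
4. *In either case, all remaining entries can be revealed in an expected $(L/\delta)^{O(1)}$ operations, with an exponent independent of $\gamma$.*

**Proof:** See Appendix A.

**Fallback Rule:** The procedures below are always correct on regular tapes. We will show that their candidate sets are small, except with probability at most $(L/\delta)^{-\gamma}$. If $\Omega_0$ fails, or a set exceeds its bound, the simulator reveals all tapes and simulates every cycle. For a large constant $\gamma$, this adds $O(1)$ to the cost. Every answer is therefore the one determined by the tapes, which proves exactness.

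Our size bounds hold for all query times simultaneously. Hence they also cover adaptive queries.

## 4 Canonical Structures

### 4.1 Structure 1: Merge at a Bottleneck Link

**Conceptual Illustration:** On a grid of spacing $h$, the minimum in (1) can be found up to an error of about $\sqrt h$. Only grid points that are nearly optimal need further refinement.

To bound their number, consider a block of a source tape. Moving a few flits from just before the block to just after it lowers the count throughout the block and changes nothing far away. The move hardly changes the probability of the tape. Many blocks are therefore unlikely to be nearly tied, because any one of them could easily have won by a clear margin.

**Lemma 3 (isolation).** *Let $\Phi$ count the ones in $L$ independent bits of mean $p\in[\delta,1-\delta]$. Let $\kappa\ge1$ and $\Delta\ge0$, and let $b\ge1$ be an integer. For each $m$ in a fixed nonempty set $I\subseteq\{0,\dots,L\}$, let $F_m$ be a fixed nondecreasing function on $\{0,\dots,m\}$ with*
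$$F_m(z-b)<F_m(z)-\Delta\qquad(b\le z\le m). \tag{2}$$
*Call $m\in I$ competitive if $F_m(\Phi(m))$ is within $\Delta$ of its minimum over $I$. Put $H=\lceil(32b\kappa/\delta)^2\rceil$.*

*For every $k\ge1$, the probability that $\Phi$ is $\kappa$-regular and the competitive indices cannot be covered by $3k+3$ intervals of length $H$ is at most $3(2/3)^k$.*

**Proof:** Divide the indices into blocks $[jH,(j+1)H)$. Set aside the blocks with $j=0$ or $(j+2)H>L$, of which there are at most three. Fix a residue of $j$ modulo 3, and consider the remaining blocks with this residue that meet $I$. It suffices to bound by $(2/3)^k$ the probability that $\Phi$ is regular and more than $k$ of them contain competitive indices.

*Independent offsets.* The left margin of block $j$ consists of bits $(j-1)H+1,\dots,jH$. Its right margin consists of bits $(j+1)H+1,\dots,(j+2)H$. All these margins are disjoint. Condition on the bits outside the margins and, for each block, on the total number of ones in its two margins.

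The left-margin counts $\xi_j$ are now independent hypergeometric variables. For $m$ in block $j$, the value $\Phi(m)$ is a known number plus $\xi_j$. Thus the minimum of $F_m(\Phi(m))$ over that block is a nondecreasing function $Y_j(\xi_j)$. By (2), $Y_j(z-b)<Y_j(z)-\Delta$ whenever both arguments lie in the support of $\xi_j$.

*Typical offsets can be lowered.* Call a value $u$ *flat* if $\Pr(\xi_j=u)\le2\Pr(\xi_j=u-b)$. Suppose that $\Phi$ is regular, and let $u,v$ be the actual counts in the two margins. Both lie within $\kappa\sqrt H$ of $pH$, and $b\le\kappa\sqrt H\le\delta H/32$. In particular, $u,v,H-u,H-v\ge\delta H/2$. The hypergeometric formula gives
$$\frac{\Pr(\xi_j=u-b)}{\Pr(\xi_j=u)}=\prod_{i=0}^{b-1}\frac{u-i}{v+i+1}\cdot\frac{H-v-i}{H-u+i+1}.$$
Each of these $2b$ fractions is at least
$$1-\frac{2\kappa\sqrt H+2b}{\delta H/2}\ \ge\ 1-\frac{8\kappa}{\delta\sqrt H}\ \ge\ 1-\frac1{4b}.$$
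The product is at least $1/2$. Hence, on a regular tape, every $\xi_j$ takes a flat value.

*Many near ties are unlikely.* Order the blocks lexicographically by $(Y_j(\xi_j),j)$. Condition further on the set $J$ of the first $k$ blocks and on all $\xi_j$ with $j\notin J$. This determines the next pair $(y,j^*)$ in the order.

For $j\in J$, let $z_j$ be the largest support point with $(Y_j(z_j),j)<(y,j^*)$. The variables $\xi_j$, $j\in J$, remain independent, and each is conditioned only on $\xi_j\le z_j$.

If more than $k$ blocks contain competitive indices, then $y$ is within $\Delta$ of the overall minimum. This forces $\xi_j>z_j-b$ for every $j\in J$, since otherwise $Y_j(\xi_j)<y-\Delta$. Before the last conditioning, the definition of flatness gives
$$\Pr(\xi_j\text{ is flat and }z_j-b<\xi_j\le z_j)\le2\Pr(\xi_j\le z_j-b).$$
Given $\xi_j\le z_j$, the event on the left therefore has probability at most $2/3$. Independence gives the bound $(2/3)^k$. ∎

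**Proposed Procedure:** Suppose that, on regular tapes, the arrival count $A$ of a link is $(\rho,K)$-regular with $\rho\le1\le K$, and
$$|A(s)-\Phi(s)-G(s)|\le E\qquad(0\le s\le T). \tag{3}$$
Here $\Phi$ is a tape count with $p\in[\delta,1-\delta]$, and $G$ is *any* random function independent of $\Phi$.

We minimize $V(x)=x+A(t-x)$ over $0\le x\le t$. Start with the candidate $x=0$, and let $h$ be the least power of two above $t$. In each round, evaluate all candidates and keep those within $K\sqrt h$ of the best. If $h=1$, return the best value. Otherwise halve $h$, and add the candidate $x+h$ for each survivor $x$ with $x+h\le t$.

**Analysis:** If $0\le x-x'\le h$, regularity and $\rho\le1$ give $V(x')\le V(x)+K\sqrt h$. Fix a minimizer $x^*$. By induction, $h\lfloor x^*/h\rfloor$ is a candidate and survives in every round. The procedure therefore returns $\Gamma A(t)$, and every survivor is within $2K\sqrt h$ of the true minimum.

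Condition on $G$ and apply Lemma 3 with
$$I=\{0,\dots,t\},\quad F_m(z)=z+G(m)+t-m,\quad\Delta=2K\sqrt h+2E,\quad b=\lfloor\Delta\rfloor+1.$$
For each survivor $x$, the index $t-x$ is competitive. Since survivors are multiples of $h$, there are at most $(3k+3)(H/h+1)$ of them. A choice $k=O(\log(L/\delta))$ pays for a union bound over all links, all $t$ and all $h$. Outside the fallback event, the procedure uses
$$O\big(k\kappa^2\delta^{-2}(K+E)^2\log T\big) \tag{4}$$
evaluations of $A$.

### 4.2 Structure 2: Split after a Shared Queue

**Conceptual Illustration:** A downstream link receives only some of the classes that share a queue. To apply Section 4.1 there, we must compute the departures of each class and show that they remain regular.

**Proposed Procedure:** The number $m$ of flits that a queue has sent by cycle $t$ is the difference of two consecutive level counts. These flits are its first $m$ arrivals. Binary search finds the last cycle $r\le t$ by which at most $m$ flits had arrived. Any remaining flits come from cycle $r+1$, in the fixed input order. Thus the level counts and $O(\log T)$ evaluations of the class arrival counts determine all class departure counts.

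**Lemma 4.** *If every class arrival count at a link is $K$-regular, with $K\ge1$, then every class departure count is $7\delta^{-3/2}K$-regular.*

**Proof:** At most $1/\delta$ classes use the link. Every sum of their arrival counts is therefore $K_1$-regular, where $K_1=K/\delta$. By Lemma 1(a), the departure count of a queue of total rate $\mu\ge\delta$ is $(\mu,2K_1)$-regular.

Suppose that this queue sends $m\le t-s$ flits during $(s,t]$, of which $m_f$ have class $f$. They are consecutive in arrival order. They comprise all arrivals in some $\ell\ge0$ consecutive cycles and at most $2/\delta$ flits from the two adjacent cycles. Hence both $|m-\mu\ell|$ and $|m_f-\lambda_f\ell|$ are at most $K_1\sqrt\ell+2/\delta$.

Moreover, $\delta\ell-K_1\sqrt\ell\le m$ implies $\sqrt\ell\le\sqrt{m/\delta}+K_1/\delta$. It follows that
$$\Big|m_f-\frac{\lambda_f}{\mu}m\Big|\le\min\Big\{m,\ 2K_1\sqrt{m/\delta}+6K_1^2/\delta\Big\}\le5K_1\sqrt{m/\delta},$$
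where we used $\min\{m,u+v\}\le u+\sqrt{mv}$. Combining this with $|m-\mu(t-s)|\le2K_1\sqrt{t-s}$ proves the lemma. ∎

## 5 Generalization to Complete Networks

### 5.1 Arbitrary Routes: Proof of Theorem 1

Give each source a tape whose $t$-th entry is the class generated in cycle $t$, or an idle symbol. Suppose that the tapes are $\kappa$-regular. Lemma 4, applied in topological order, shows that all class and level counts are $K$-regular with
$$K=(10/\delta^2)^N\kappa. \tag{5}$$
In this subsection, implied constants depend on $N$ and $\delta$. Put $B=\lceil K^2/\delta^2\rceil=O(\log T)$.

**Links that are not bottlenecks:** By Lemma 1(b), the minimum in (1) is attained in $[t-B,t]$, at a time when the link is empty. We find that time and simulate the link from there. The class departure counts at $t$ are thus computed from the class arrival counts on $[t-B,t]$ in $O(B)$ operations.

**Bottlenecks:** We first verify (3) for a bottleneck $e$.

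- If $e$ has a local source, let $\Phi$ count the flits of that source whose first link is $e$. Let $G$ count the arrivals from the other inputs. The source has no directed path to those inputs, so $G$ is independent of $\Phi$, and $E=1$ suffices.
- Otherwise, no bottleneck is upstream of $e$. Let $\Phi$ count the generated flits that will use $e$, for one source that has such flits. Let $G$ be the corresponding count for all other sources. The difference $\Phi+G-A$ consists of flits in transit or queued upstream. By Lemma 1(b), $E=N(K^2/\delta+1)$ suffices.

In both cases, (4) gives the total departures with $O(\log^5T)$ evaluations of the arrivals. Every smaller level has load at most $1-\delta$ and needs only $B+1$ evaluations. Section 4.2 then gives the departures of each class.

**Composition:** Let $R_j$ bound the cost of evaluating the class arrival counts of a link, at one cycle, when at most $j$ bottlenecks precede it on any path.

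Walk upstream from the link until a source or a bottleneck is met. It suffices to evaluate the outputs of these vertices on a window of $N(B+1)+1$ cycles, and then to process the intervening links in topological order. Each bottleneck met in this way is preceded by at most $j-1$ others. Therefore
$$R_0=O(\log^2T),\qquad R_j=O(\log^6T)\,R_{j-1}.$$
This gives $R_j=O(\log^{6j+2}T)$. Any class departure count, and hence any count query, costs $O(\log^{6D+3}T)$.

Finally, flits of the same class never overtake one another. The $i$-th flit of a class is sent on a link in the first cycle in which the class departure count reaches $i$. Binary search along the route answers a flit query in $O(\log^{6D+4}T)$ operations. The fallback rule completes the proof. ∎

### 5.2 Memoryless Traffic: Proof of Theorem 2

The recursion above multiplies the cost at every bottleneck. We now avoid this by refining the busy periods of all upstream links together.

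**Routing Tapes:** A source tape names the first link of each generated flit, or an idle cycle. Each link also has a tape, whose $i$-th entry tells the $i$-th flit sent on it where to continue or to exit. Arbitration never inspects the future part of a route. Since the traffic is memoryless, this construction gives the correct distribution.

Let $U_c$ count the departures of link $c$. For a source, put $U_c(t)=t^+$ and $\rho_c=1$. The arrival count of a level of $e$ is
$$\sum_c\Phi_{ce}\big(U_c(t-1)\big), \tag{6}$$
where $c$ runs over the inputs of the level and $\Phi_{ce}$ counts the symbol $e$ on the tape of $c$.

We need three facts.

1. Every possible symbol has probability at least $\delta$. For a link $c$, this probability is a nonempty sum of class rates divided by $\rho_c\le1$. Thus either $p_{ce}\in[\delta,1-\delta]$, or $p_{ce}=1$ and $c$ is a link.
2. For the same reason, the product of the routing probabilities along any directed path is at least $\delta$.
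3. On $\kappa$-regular tapes, all level counts are $K$-regular with $K=2N\kappa$. Indeed, (6) and Lemma 1(a) give constants with $K_e\le\sum_c(K_c+\kappa+1)$, and the vertices upstream of $e$ form a tree.

**Reduction to One Minimization:** Fix a level and a time $t\le T$. Make the level the root of its upstream tree, and let $d_v$ be the distance from $v$ to the root.

Remove every non-root link whose flits all continue to its parent. By Lemma 1(c), its inputs can be attached directly to the parent, with their delays retained. This preserves the departure count of every remaining vertex.

Each remaining non-root vertex $c$ has a parent $\pi(c)$ and one relevant tape count $\Phi_c$, of probability $p_c\in[\delta,1-\delta]$. Every remaining link $v$, including the root, has children, and $\rho_v=\sum_{\pi(c)=v}p_c\rho_c\le1$.

A *schedule* assigns an integer $x_v\in[0,t]$ to each link, with $x_v\ge x_{\pi(v)}$. For the root we put $x_{\pi(v)}=0$. Define
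$$V_v=\begin{cases}(t-d_v-x_{\pi(v)})^+,&v\text{ a source},\\ x_v-x_{\pi(v)}+\sum_{\pi(c)=v}\Phi_c(V_c),&v\text{ a link}.\end{cases} \tag{7}$$
All these values lie in $[0,Nt]\subseteq[0,L]$. Since each $\Phi_c$ is nondecreasing, induction using (1) shows that, for fixed $x_{\pi(v)}$,
$$\min V_v=U_v(t-d_v-x_{\pi(v)}). \tag{8}$$
The minimum is over the coordinates in the subtree of $v$. In particular, the desired departure count is the minimum of the root value $V(x)$.

Let $x^h$ be the schedule obtained by rounding every gap $x_v-x_{\pi(v)}$ down to a multiple of $h$. Put
$$\Delta_h=\kappa N^2\sqrt h,\qquad b=\big\lceil5\kappa^2N^2\delta^{-2}\sqrt h\big\rceil.$$

**Lemma 5.** *On $\kappa$-regular tapes, the following hold.*

*(a) Every schedule satisfies $V(x^h)\le V(x)+\Delta_h$.*

*(b) Lowering one value $V_c$, or one term $\Phi_c(V_c)$, by at least $b$ lowers the root value by more than $2\Delta_h$. The second case holds for any two values of the term in $[0,V_c]$ that differ by at least $b$, and it does not use regularity of the tape of $c$.*

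**Proof:** (a) Put $y_v=x_v-x^h_v$, so that $0\le y_{\pi(v)}\le y_v\le Nh$. Gaps do not grow, each source value grows by at most $Nh$, and tape counts are nondecreasing and 1-Lipschitz. Hence no $V_v$ grows by more than $N^2h$.

Let $n_v$ be the number of proper descendants of $v$. We claim that
$$V_v(x^h)-V_v(x)\le\rho_vy_{\pi(v)}+n_v\kappa N\sqrt h.$$
This is clear for sources. For a child $c$ of a link $v$, regularity and induction bound the growth of $\Phi_c(V_c)$ by $p_c\rho_cy_v+(n_c+1)\kappa N\sqrt h$. The growth of $V_v$ is therefore at most
$$-(y_v-y_{\pi(v)})+\rho_vy_v+n_v\kappa N\sqrt h.$$
Since $\rho_v\le1$, the claim follows. At the root, $y_{\pi(v)}=0$, which proves (a).

(b) By monotonicity, it suffices to consider a decrease of exactly $b$. A decrease $r\le b$ in the argument of a tape count of probability $p$ causes a decrease between $pr-\kappa\sqrt b$ and $r$. By fact 2, the decrease at the root is at least $\delta b-N\kappa\sqrt b\ge\delta b/2>2\Delta_h$. ∎

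> **Algorithm 1: Departure count of a level at cycle $t$**
>
> 1. Let $h$ be the least power of two above $t$. Set $S_v=\{0\}$ for every link $v$.
> 2. For each $v$ and $z\in S_v$, compute the least value $W(v,z)$ of a schedule in $\prod_uS_u$ with $x_v=z$, or $\infty$ if none exists. Let $W$ be the least of these values.
> 3. Delete $z$ from $S_v$ whenever $W(v,z)>W+\Delta_h$.
> 4. If $h=1$, return $W$.
> 5. Halve $h$. Replace each $S_v$ by $\{z+ih:z\in S_v,\ 0\le i\le N\}\cap[0,t]$, and go to line 2.

**Correctness:** Fix an optimal schedule $x$. By Lemma 5(a), if the coordinates of $x^h$ are present at line 2, they survive line 3. The schedules $x^{h/2}$ and $x^h$ differ in each coordinate by $ih/2$ for some $0\le i\le N$. Line 5 therefore supplies the coordinates of $x^{h/2}$. By induction, the algorithm returns the optimum. Moreover, every survivor belongs to a schedule within $2\Delta_h$ of the optimum.

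**Number of Survivors:** Fix $h$, a link $v$ and a child $c$ of $v$. Condition on all tapes except that of $c$, and suppose that they are regular. The value $V_c$ of a schedule does not depend on the tape of $c$, and that tape occurs only once in (7).

Let $I$ be the set of values that $V_c$ takes. For $m\in I$, let $F_m(z)$ be the least root value among schedules with $V_c=m$, when $z$ is substituted for $\Phi_c(V_c)$. Lemma 5(b) gives (2) with $\Delta=2\Delta_h$. Outside the exceptional event of Lemma 3, the values $V_c$ of all schedules within $2\Delta_h$ of the optimum lie in $3k+3$ intervals of length $H$.

It remains to convert tape positions into times. For such a schedule, put $\tau=t-d_c-x_v$. Then
$$U_c(\tau)\le V_c<U_c(\tau)+b.$$
The first inequality is (8). If the second failed, optimizing the subtree of $c$ would give a value below the optimum, by Lemma 5(b).

Consider two such schedules with $\tau,\tau'\ge0$ whose values $V_c$ lie in the same interval. Put $\ell=|\tau-\tau'|$. Fact 3 gives
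$$\delta\ell-K\sqrt\ell\le|U_c(\tau)-U_c(\tau')|\le H+b\le2H.$$
Thus $\ell\le\max\{4K^2/\delta^2,4H/\delta\}=4H/\delta$. At most $N$ values of $x_v$ give $\tau<0$, and all survivors are multiples of $h$. After line 3, therefore,
$$|S_v|\le(3k+3)\Big(\frac{4H}{\delta h}+1\Big)+N=O(k\kappa^6N^4\delta^{-7}).$$
Again, $k=O(\log(L/\delta))$ pays for a union bound over all levels, $t$, $h$ and $v$.

**Running Time:** Line 2 is a dynamic program on the tree. It tabulates the least $V_v$ for each candidate value of $x_{\pi(v)}$, which is valid because (7) is monotone. Its cost is polynomial in $N$, the set sizes and the cost of reading a tape. There are $O(\log T)$ rounds. Together with (6), this answers count queries within the claimed bound.

For a flit query, follow the flit one link at a time. The terms of (6) determine its position in its queue. Binary search on the departures of that queue gives the cycle $s$ in which it is sent on $e$. Entry $U_e(s)$ of the tape of $e$ then gives its next link. The fallback rule completes the proof. ∎

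## 6 Applications

### 6.1 Half-Ring and Mesh Architectures

Half rings and meshes with dimension-order routing have unique paths. Every source is then local to each link that it feeds. Theorem 1 consequently covers every traffic matrix in our model in which neighboring nodes exchange some traffic in both directions. It also covers every matrix with $D\le1$.

Now suppose that the traffic has product form, $\lambda_{ij}=a_iw_j$ for $i\ne j$, where zero weights are allowed. This includes uniform traffic and traffic from all cores to all cache banks. The set $Z_c$ of destinations reached through a link $c$ does not depend on the source. Hence
$$p_{ce}=\sum_{j\in Z_e}w_j\Big/\sum_{j\in Z_c}w_j,$$
and Theorem 2 applies.

For uniform traffic on an $n\times n$ mesh with $n\ge5$ and maximum load in $[1/2,1]$, we may take $\delta=n^{-3}$. Each query then costs $(n\log T)^{O(1)}$ operations, for any fixed ranking of through, turning and injected flits.

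### 6.2 Steady-State Latency

The *latency* of a flit is the number of cycles from its generation to its last transmission.

**Corollary 3.** *Assume the hypotheses of Theorem 1 or Theorem 2, and let the maximum load be $1-\varepsilon<1$. The network converges to a steady state. For $0<\alpha\le1/2$, its average latency can be estimated within a factor $1\pm\alpha$ with probability at least $3/4$. The expected number of operations is, respectively,*
$$C(N,\delta)\,\alpha^{-2}\log^{6D+5}\frac2{\varepsilon\alpha}\qquad\text{or}\qquad\alpha^{-2}\Big(\frac N\delta\log\frac2{\varepsilon\alpha}\Big)^{O(1)}.$$

**Proof:** Apply Hoeffding's inequality [17] to every tape, symbol and interval, and use (5) or fact 3. All level arrival counts are $K$-regular up to time $T$, except with probability at most
$$2N\delta^{-1}T^2e^{-K^2/M^2}. \tag{9}$$
Here $M=\delta^{-1}(10/\delta^2)^N$ under Theorem 1, and $M=2N/\delta$ under Theorem 2. The bound is trivial for $K<M$.

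*Convergence.* Let $2N\le t\le t'\le2t$. Start two runs at times $-t$ and $-t'$, and give them the same flits after $-t$. Suppose that both are $K$-regular with $K^2=\varepsilon^2t/(8N)$, and put $B=\lfloor K^2/\varepsilon^2\rfloor$.

Once the arrivals at a link agree, Lemma 1(b) shows that the two backlogs agree from $B$ cycles later onward. Within another $B$ cycles both are zero, and the link then behaves identically in the two runs. Since $N(2B+1)\le t$, the complete states agree at time 0.

Sum (9) over $t,2t,4t,\dots$. The state converges in total variation to a stationary law, and its distance from that law at time $t$ is
$$O\big(N\delta^{-1}t^2e^{-\varepsilon^2t/(8NM^2)}\big). \tag{10}$$

*Tail.* Suppose that a flit waits $w$ cycles at a link in a $K$-regular run, with $K\ge1$. Higher queues use at most $(1-\delta)w+K\sqrt w$ of these cycles. Earlier flits of its own queue use at most $K^2/\varepsilon+1$. Hence $w\le5K^2/(\delta^2\varepsilon)$, and the latency is below $6NK^2/(\delta^2\varepsilon)$.

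Set this last quantity equal to $\ell$, and use (9) and (10) with $t=\lceil\ell/\varepsilon\rceil$ and horizon $t+\ell+1$. The steady-state latency $\Lambda$ satisfies
$$\Pr(\Lambda\ge\ell)=O\big(N\delta^{-1}(\ell/\varepsilon)^2e^{-\delta^2\varepsilon\ell/(8NM^2)}\big).$$
Truncation at some $\ell^*=O\big(NM^2\delta^{-2}\varepsilon^{-1}\log\frac{NM}{\delta\varepsilon\alpha}\big)$ therefore changes the mean by at most $\alpha/3$.

*Lower bound on the mean.* Consider the flits that still need a fixed link of maximum load. Their number dominates the backlog of a single unit-rate queue that receives them when they are generated. Its arrivals per cycle are independent, with mean $1-\varepsilon$ and variance $\sigma^2\ge\delta/2$. Its stationary mean backlog is $\sigma^2/(2\varepsilon)-(1-\varepsilon)/2$.

Little's law gives $N\,\mathbb E\Lambda\ge\delta/(4\varepsilon)-1/2$. Since $\Lambda\ge1$, we obtain $\mathbb E\Lambda\ge\delta/(8N\varepsilon)$.

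*Estimation.* Choose $t$, polynomial in $NM/(\delta\varepsilon\alpha)$, so that (10) is at most $\alpha/(3\ell^*)$. In a fresh run with horizon $t+\ell^*+1$, make a flit query at cycle $t+1$ for a uniformly chosen source. An expected $1/\delta$ trials suffice to find a flit, and its class has probability proportional to $\lambda_f$.

Its truncated latency has bias at most $2\alpha/3$ and variance $O(\ell^*\,\mathbb E\Lambda)$. By Chebyshev's inequality and the lower bound on the mean, it suffices to average $O(\alpha^{-2}N\varepsilon\ell^*/\delta)$ independent samples. Theorems 1 and 2 give the stated costs. ∎

## 7 Conclusion

For two broad families of acyclic priority-based NoCs, one exact run of $T$ cycles can be inspected at polylogarithmic cost per query, even at load 1. For product-form traffic on meshes, the cost is also polynomial in the network size and $1/\delta$.

The results are asymptotic. The constants and exponents are large, and we make no claim of a practical speedup at present design sizes. The proofs do not cover closed rings, finite buffers, multi-cycle service, or the low-priority split of [1]. It also remains open whether arbitrary traffic matrices admit a cost polynomial in the network size.

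## Appendix A

**Proof of Lemma 1:** Write $U=\Gamma A$ and $\ell=t-s$.

(a) We have
$$U(t)=\min\Big\{U(s)+\ell,\ \min_{s\le r\le t}[A(r)+t-r]\Big\}.$$
Since $A(r)\ge U(s)+\rho(r-s)-K\sqrt\ell$, it follows that $U(t)-U(s)\ge\rho\ell-K\sqrt\ell$.

For the upper bound, $U(t)-U(s)\le\ell$ suffices when $(1-\rho)\sqrt\ell\le K$. Otherwise, write $U(s)=A(s-u)+u$ with $0\le u\le s$. Then
$$U(t)-U(s)\le A(t)-A(s-u)-u\le\rho\ell-(1-\rho)u+K\sqrt{\ell+u}\le\rho\ell+K\sqrt\ell,$$
because $\sqrt{\ell+u}\le\sqrt\ell+u/(2\sqrt\ell)$.

(b) At a minimizer $s$, we have $U(s)\ge U(t)-\ell=A(s)$, so the level is empty. Also,
$$0\le A(t)-U(t)=A(t)-A(s)-\ell\le K\sqrt\ell-\varepsilon\ell.$$
Both bounds follow.

(c) The inequality $\le$ follows from $\Gamma X\le X$. Conversely,
$$\Gamma(\Gamma X+Y)(t)=\min_{r\le s\le t}\{X(r)+Y(s)+t-r\}\ge\Gamma(X+Y)(t),$$
since $Y(s)\ge Y(r)$. ∎

**Proof of Lemma 2:** Represent each tape by a cascade of at most $1/\delta$ independent binary tapes. The first marks the entries equal to the first symbol. The other entries consume successive bits of the second tape, which marks the second symbol with its conditional probability, and so on. Every symbol count is then a composition of binary prefix counts.

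Generate a binary tape from the top down. Its total is binomial. Given the total in a dyadic interval, the count in the left half is hypergeometric. In all, this uses $R\le NL/\delta\le(L/\delta)^2$ draws. A prefix count needs $O(\log L)$ of them, and we store each draw when it is first used.

Put $\eta=(L/\delta)^{-\gamma-2}$ and $\theta=\sqrt{\ln(2/\eta)}$. Call a draw for an interval of length $\ell$ *central* if it lies within $\theta\sqrt\ell$ of its conditional mean. Hoeffding's inequality holds for sampling with and without replacement [17]. It bounds the probability of a noncentral value by $2e^{-2\theta^2}\le\eta$.

The law of each draw is therefore a mixture. With probability $1-\eta$, it is the original law conditioned on being central. With probability $\eta$, it is a residual probability law. Choose these components independently for all $R$ draws, and let $\Omega_0$ be the event that no residual component is chosen. One binomial draw decides this event, and $\Pr(\Omega_0)\ge1-R\eta$.

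On $\Omega_0$, make each draw on demand and reject noncentral values. The expected total number of rejections is at most $2R\eta$. Outside $\Omega_0$, place the residual components uniformly, and tabulate each required law on its at most $L+1$ values. This proves items 1, 3 and 4.

For item 2, let $g(J)$ be the absolute deviation of the count in a dyadic interval $J$ from its unconditional mean. On $\Omega_0$,
$$g(J)\le\tfrac12g(\text{parent of }J)+\theta\sqrt{|J|},$$
where the first term is absent for the whole tape. Hence $g(J)\le\theta\sqrt{|J|}/(1-2^{-1/2})$.

An interval of length $\ell$ is a disjoint union of dyadic intervals, with at most two of each length. Its deviation is therefore at most $2\theta\sqrt\ell/(1-2^{-1/2})^2\le24\theta\sqrt\ell$. These errors add over at most $1/\delta$ stages of the cascade and at most $1/\delta$ symbols. Thus $\kappa=24\theta/\delta^2$ suffices. ∎
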